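# Hierarchical Control of Locally Incrementally Stabilisable Nonlinear Systems Without a Global Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate simulation-based hierarchical control (ASHC), an interface transfers a controller from a simple abstraction to a complex system, and a simulation function bounds the output error. Niu, Girard and Scarciotti construct such a function from an invariance equation. They assume global incremental stabilisability, a globally Lipschitz output map, and a global growth condition (B). We show that stabilisability and (B) are needed only, uniformly in the state, for errors below an arbitrarily small threshold. If the abstraction operates in a compact set, (B) can be dropped and a continuous output map suffices. Our simulation function is locally Lipschitz and, under mild regularity of the local feedback, a well-posed dynamic interface attains the error bound. For continuous transitive feedbacks on $\mathbb R^n$, continuous feedforward and compact operating sets, we obtain a $C^1$ function and a static interface. On compact invariant operating sets we also remove stabilisability: the state error bound is attainable for all admissible abstract inputs if and only if it is attainable in open loop for the zero input.

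## I. Introduction

Controllers for complex plants are often built in two layers. A planner works with a simple model, the *abstraction*, and an *interface* converts its commands into inputs for the plant, the *concrete system*. The ASHC method of Girard and Pappas [1] certifies this architecture by a *simulation function*. Their construction for linear systems was followed by results for networks and Lur'e systems [2] and by sum-of-squares methods [3]. More recently, [4] relaxed the simulation relation and gave a construction for linear systems, and [5] used learning and verification to search for a certificate for a given nonlinear plant.

The most general existence result known to us is that of Niu, Girard and Scarciotti [6, Theorem 4]. It starts from a solution $p$ of an invariance equation on an operating set $\mathbf V$ and makes three global assumptions. The plant is stabilisable in the incremental sense of [7], its output map is Lipschitz, and its Lyapunov function satisfies a growth condition (B). Condition (B) asks the decay of that function to dominate its sensitivity to the abstract input, however far the plant is from $p(\xi)$. It can fail even when $\mathbf V$ is compact, and the conclusion of that theorem can fail with it (Section V-A).

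This paper weakens or removes these assumptions. The plant need not be input affine.

1. Stabilisability and (B) are needed only for errors at most $\rho$, for some $\rho>0$. They yield a global, locally Lipschitz simulation function (Theorem 1). If the local feedbacks are regular (Section II-B), a well-posed interface makes large errors decay exponentially, although no exponential rate is assumed (Theorem 2).
2. If $\mathbf V$ is compact, neither (B) nor Lipschitz continuity of the output map is needed (Proposition 1). Under mild further conditions, the invariance equation is then necessary and sufficient for tracking $p(\xi)$ (Corollary 1).
3. Suppose also that the state space is $\mathbb R^n$, the feedback and feedforward are continuous, and the feedback is transitive, as it is for incrementally stable plants. Then there is a $C^1$ simulation function for the static interface of [6] (Theorem 3).
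4. For compact invariant $\mathbf V$, tracking is equivalent to open-loop tracking of the unforced abstraction, with no stabilisability assumption. For arbitrary $\mathbf V$ and regular feedback, a one-sided Lipschitz plant and a bounded abstract input gain can replace (B) entirely (Theorem 4).

Outside the setting of Theorem 3, these gains have a price: the simulation function may be nonsmooth and the interface dynamic. Nonsmoothness is unavoidable in the generality of Theorem 1, which covers state spaces such as the cylinder (Section V-C).

Our main construction joins $p(\xi)$ to the plant by a chain of virtual copies of the plant, each following its predecessor. Subdividing a path to pass from near to distant points is an old device [8]–[10]. The closest use of it is by Manchester and Slotine [11], who integrate a differential feedback along a path, use the minimal path energy as a nonsmooth Lyapunov function, and restart at sampling times. The path becomes a controller state in [12], disturbances are treated in [12], [13], and a single virtual copy globalises a local stabiliser in [14]. The works [11]–[13] assume infinitesimal exponential contraction, which excludes even an uncontrolled component $\dot x=-x^3$. We instead use links of finite length and charge a fixed cost for each copy. This allows arbitrary local convergence rates and arbitrary input constraints. We also borrow the nonsmooth viewpoint of [15] and the smoothing technique of [16].

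Section II introduces the systems, Section III states the problem, and Section IV solves it. Examples and conclusions follow in Sections V and VI.

**Notation.** The Euclidean norm is $\|\cdot\|$ and the supremum norm of a signal is $\|\cdot\|_\infty$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Gradients are row vectors, $Dp$ is the Jacobian of $p$, and $\partial_1V,\partial_2V$ are the partial gradients of $V(x,z)$. A function is $C^1$ on a set if it is defined and continuously differentiable on an open set containing it.

## II. Preliminaries

### A. Concrete and Abstract Systems

The concrete system is
$$\Sigma:\quad \dot x=f(x,u),\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$. Inputs are measurable, locally bounded, and take values in $\mathbf U\subseteq\mathbb R^m$. The maps $f$ and $h$ are continuous, $f$ is locally Lipschitz in $x$ uniformly for bounded $u$, and $\Sigma$ is forward complete.

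The state lies in a closed set $\mathbf X\subseteq\mathbb R^n$ that is forward invariant under every input. We assume that, for some $q\ge1$, any $x,z\in\mathbf X$ are joined by a path in $\mathbf X$ of length at most $q\|x-z\|$. The setting of [6] is $\mathbf X=\mathbb R^n$, $q=1$.

The abstraction is
$$\Sigma':\quad \dot\xi=\phi(\xi,v)=\bar\phi(\xi)+\delta(\xi)v,\qquad \psi=\kappa(\xi),\tag{2}$$
with $\xi\in\mathbb R^{\hat n}$, $v\in\mathbb R^{\hat m}$, and $\bar\phi,\delta$ locally Lipschitz. Throughout, we fix a set $\mathbf V\subseteq\mathbb R^{\hat n}$ and a $C^1$ map $p:\mathbf V\to\mathbf X$ with $\kappa=h\circ p$ on $\mathbf V$. We write $e=x-p(\xi)$ and call
$$\mathbf T_\rho=\{(\xi,x)\in\mathbf V\times\mathbf X:\|e\|\le\rho\}$$
the *tube* of radius $\rho>0$.

### B. Notion of Local Stabilisability

**Definition 1.** System $\Sigma$ is *locally incrementally stabilisable* if there are $\rho>0$, a feedback $k:\mathbb R^n\times\mathbb R^n\times\mathbf U\to\mathbf U$, functions $\underline\alpha,\bar\alpha,\alpha\in\mathcal K_\infty$, and a $C^1$ function $V$ on $\{(x,z)\in\mathbf X^2:\|x-z\|\le\rho\}$ such that, on this set and for all $u\in\mathbf U$,
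$$\underline\alpha(\|x-z\|)\le V(x,z)\le\bar\alpha(\|x-z\|),\tag{3a}$$
$$\partial_1V\,f(x,u)+\partial_2V\,f(z,k(z,x,u))\le-\alpha(\|x-z\|).\tag{3b}$$

The hypothesis of [6] requires (3) for all $x,z\in\mathbb R^n$. A discrete-time exponential version of Definition 1 is used in predictive control [17].

We call a feedback $k(z,x,u)$ or $u_0(\xi,z,v)$ *regular* if it is Borel, bounded on bounded sets, and continuous in $z\in\mathbb R^n$. Regularity serves only to ensure that closed-loop solutions exist.

## III. ASHC Problem: Formulation

### A. Simulation Functions

**Definition 2.** A locally Lipschitz function $W:\mathbf V\times\mathbf X\to\mathbb R_{\ge0}$ is a *simulation function*, with interface $u_w(\xi,x,v)\in\mathbf U$, if there are $\alpha_h,\eta\in\mathcal K_\infty$ and $\gamma\in\mathcal K$ with the following property. At every $w=(\xi,x)\in\mathbf V\times\mathbf X$,
$$W(w)\ge\alpha_h(\|\kappa(\xi)-h(x)\|),\tag{4}$$
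and $W$ has a supergradient $\zeta$ such that, for all $v$,
$$\zeta\begin{bmatrix}\phi(\xi,v)\\ f(x,u_w(\xi,x,v))\end{bmatrix}\le-\eta(W(w))+\gamma(\|v\|).\tag{5}$$
Here a supergradient is a row vector with $W(w')\le W(w)+\zeta(w'-w)+o(\|w'-w\|)$ as $w'\to w$ in $\mathbf V\times\mathbf X$. We call $W$ *classical* on a set if it is $C^1$ there and $\zeta=\nabla W$.

A function that is classical on $\mathbf V\times\mathbb R^n$ is a simulation function in the sense of [6, Definition 3]. We read the decrease inequality there as nonstrict, which is the form proved in [6, Theorem 4].

Along any closed-loop solution in $\mathbf V\times\mathbf X$, $W$ is locally absolutely continuous. Right difference quotients and (5) give $\dot W\le-\eta(W)+\gamma(\|v\|)$ almost everywhere. Hence Definition 2 yields the same error bound as the classical notion.

### B. Bounded Discrepancy

A trajectory of $\Sigma'$ on $[0,T)$, $T\le\infty$, is *admissible* if it stays in $\mathbf V$ and its input is measurable and bounded.

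**Definition 3.** System $\Sigma$ *tracks $\Sigma'$ along $p$* if there are a causal interface, possibly with internal state, and functions $\beta_e\in\mathcal{KL}$, $\gamma_e\in\mathcal K$ with the following property. For every admissible trajectory and every $x(0)\in\mathbf X$, the closed loop has a solution on $[0,T)$, and every solution satisfies
$$\|e(t)\|\le\beta_e(\|e(0)\|,t)+\gamma_e(\|v\|_\infty).\tag{6}$$

The following assumption turns (6) into an output bound of the same form.

**Assumption 1.** There is $\omega\in\mathcal K_\infty$ with $\|h(x)-h(p(\xi))\|\le\omega(\|e\|)$ on $\mathbf V\times\mathbf X$.

This holds if $h$ is Lipschitz. It holds for every continuous $h$ if $\mathbf V$ is compact, since the supremum of the left side over $\mathbf T_r$ is then finite and tends to zero with $r$.

We now recall the result to be improved. The invariance equation asks for $l:\mathbf V\to\mathbf U$ with
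$$Dp(\xi)\bar\phi(\xi)=f(p(\xi),l(\xi)),\qquad\xi\in\mathbf V.\tag{7}$$
Theorem 4 of [6] assumes (7), $\mathbf X=\mathbb R^n$, $f(x,u)=\bar f(x)+g(x)u$, a Lipschitz $h$, inequalities (3) for all pairs, and the following condition.

**(B)** There are $u^*(\xi,x,v)$, $\gamma_0\in\mathcal K$ and $\alpha^*\in\mathcal K_\infty$, with $\alpha-\alpha^*\in\mathcal K_\infty$, such that for all $(\xi,x)\in\mathbf V\times\mathbb R^n$ and all $v$,
$$\big|\partial_1V(p(\xi),x)Dp(\xi)\delta(\xi)v+\partial_2V(p(\xi),x)g(x)u^*\big|\le\alpha^*(\|e\|)+\gamma_0(\|v\|).$$

It concludes that $V(p(\xi),x)$ is a classical simulation function with interface $k(x,p(\xi),l(\xi))+u^*$, understood to take values in $\mathbf U$.

**Problem 1.** Construct a simulation function, and an interface achieving (6), without these global assumptions.

The second requirement studied in [6], the $m$-relation, involves only $\Sigma$ and $\Sigma'$. We change neither system, so it is preserved whenever it holds.

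## IV. ASHC Problem: Solution

### A. From a Tube to the Whole State Space

Our main hypothesis concerns a single tube.

**(T)** There are $\rho>0$, a $C^1$ function $W_0$ on $\mathbf T_\rho$, a map $u_0:\mathbf V\times\mathbb R^n\times\mathbb R^{\hat m}\to\mathbf U$, and functions $\underline\alpha,\bar\alpha,\alpha\in\mathcal K_\infty$, $\gamma_0\in\mathcal K$ such that, on $\mathbf T_\rho$ and for all $v$,
$$\underline\alpha(\|e\|)\le W_0(\xi,x)\le\bar\alpha(\|e\|),\tag{8a}$$
$$\nabla W_0(\xi,x)\begin{bmatrix}\phi(\xi,v)\\ f(x,u_0(\xi,x,v))\end{bmatrix}\le-\alpha(\|e\|)+\gamma_0(\|v\|).\tag{8b}$$

By taking minima and maxima, we may use the same $\rho$, $\alpha$ and $\underline\alpha\le\bar\alpha$ in (3) and (8). Define
$$b=\underline\alpha(\rho),\qquad \sigma=\bar\alpha^{-1}(b/2)<\rho,\qquad M=\Big\lceil\frac{q\rho}{\sigma}\Big\rceil,$$
$$\lambda=\frac{\alpha(\sigma/2)}{3b(3M+1)},\qquad \gamma=\frac{9M^2}{b}\gamma_0,$$
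and the $\mathcal K_\infty$ functions
$$\chi(s)=\begin{cases}\underline\alpha^{-1}(bs),&s\le1,\\ \rho s,&s\ge1,\end{cases}\qquad
\nu(r)=\begin{cases}8q\bar\alpha(r)/b,&r\le\sigma,\\ 4qr/\sigma,&r\ge\sigma,\end{cases}$$
$$\eta(s)=\begin{cases}\min\{\lambda s,\ \alpha(\bar\alpha^{-1}(bs/2))/b\},&s\le1,\\ \lambda s,&s\ge1.\end{cases}$$
All three are linear for large arguments.

**Theorem 1.** *Let $\Sigma$ be locally incrementally stabilisable and let Assumption 1 hold. Then (T) holds if and only if there is a simulation function on $\mathbf V\times\mathbf X$ that is classical on some tube and is bounded above and below by $\mathcal K_\infty$ functions of $\|e\|$.*

*Under (T), this function can be chosen to satisfy (5) with the above $\eta$ and $\gamma$, and*
$$\chi^{-1}(\|e\|)\le W(\xi,x)\le\nu(\|e\|).\tag{9}$$
*Moreover, $W=W_0/(b-W_0)$ and $u_w=u_0$ on $\mathbf T_\sigma$.*

The proof uses the following construction. A *chain* at $(\xi,x)$ is a sequence $z_0=p(\xi),z_1,\dots,z_N=x$ in $\mathbf X$, with $N\ge1$. Its $i$th link has length $r_i=\|z_i-z_{i-1}\|$. When $r_i\le\rho$, set $V_1=W_0(\xi,z_1)$ for the first link and $V_i=V(z_{i-1},z_i)$ for the others. The link costs and the *energy* are
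$$c_i=\begin{cases}V_i/(b-V_i),&r_i\le\rho\text{ and }V_i<b,\\ +\infty,&\text{otherwise},\end{cases}\qquad E=\sum_{i=1}^Nc_i+2(N-1).$$

If $r_i=\rho$, then $V_i\ge b$. Hence $c_i$ is continuous with values in $[0,+\infty]$, and finite cost implies $r_i<\rho$. Near a chain of finite energy, $E$ is a $C^1$ function of $(\xi,z_1,\dots,z_N)$. Also,
$$r_i\le\sigma\quad\Longrightarrow\quad c_i\le2\bar\alpha(r_i)/b\le1.\tag{10}$$

We allow two operations on chains of finite energy.

- **Split.** If $c_i\ge3M-1$, replace link $i$ by $M$ links of length at most $\sigma$. This is possible because its ends are joined in $\mathbf X$ by a path of length at most $q\rho\le M\sigma$.
- **Merge.** If $0<i<N$ and $\|z_{i+1}-z_{i-1}\|\le\sigma$, delete $z_i$.

A chain of finite energy is *reduced* if neither operation applies. The *chain dynamics* are $\dot\xi=\phi(\xi,v)$ and
$$\dot z_i=f(z_i,u_i)\quad(1\le i\le N),\qquad u_1=u_0(\xi,z_1,v),\qquad u_i=k(z_i,z_{i-1},u_{i-1})\quad(i\ge2).\tag{11}$$
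Each $u_i$ belongs to $\mathbf U$, so (3b) applies to every link after the first.

**Lemma 1.** *Suppose (3) and (8) hold.*

*(i) Every chain of finite energy satisfies $\|e\|\le\chi(E)$. Every $(\xi,x)$ has a chain with $E\le\nu(\|e\|)$.*

*(ii) Each split or merge lowers $E$ by at least $1$.*

*(iii) At a reduced chain, the derivative of $E$ along (11) satisfies*
$$\dot E\le-\eta(E)+\gamma(\|v\|).\tag{12}$$

*Proof.* (i) If $E<2$, then $N=1$, $\|e\|<\rho$ and $\underline\alpha(\|e\|)\le V_1=bE/(1+E)\le bE$. If $E\ge2$, then $\|e\|\le N\rho\le(1+E/2)\rho\le\rho E$. This proves the first claim.

For the second, use a single link and (10) if $\|e\|\le\sigma$. Otherwise cut a path of length at most $q\|e\|$ into $N=\lceil q\|e\|/\sigma\rceil$ equal pieces. Then $E\le3N-2\le4q\|e\|/\sigma$.

(ii) By (10), a split removes at least $3M-1$ and adds at most $M+2(M-1)=3M-2$. A merge removes at least $2$ and adds at most $1$.

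(iii) We have $\dot c_i=(1+c_i)^2\dot V_i/b$, and $1\le1+c_i<3M$ at a reduced chain. By (3b) and (8b),
$$\dot E\le-S+\gamma(\|v\|),\qquad S=\frac1b\sum_{i=1}^N\alpha(r_i).$$
It remains to show $S\ge\eta(E)$.

Suppose $N\ge2$. No merge applies, so $r_i+r_{i+1}>\sigma$ for all $i<N$. At least $\lfloor N/2\rfloor\ge N/3$ links are therefore longer than $\sigma/2$. No split applies, so $E\le N(3M+1)$. Hence
$$S\ge\frac{N\alpha(\sigma/2)}{3b}\ge\lambda E.$$

Suppose $N=1$. If $E\ge1$, then $V_1\ge b/2$, so $r_1\ge\sigma$. Since $E<3M$, we get $S\ge\alpha(\sigma)/b\ge\lambda E$. If $E\le1$, then $V_1\ge bE/2$, so $S\ge\alpha(\bar\alpha^{-1}(bE/2))/b\ge\eta(E)$. ∎

*Proof of Theorem 1.* For necessity, restrict $W$ to a tube on which it is classical. If $W\ge\underline\alpha(\|e\|)$, then (5) gives (8b) with $\alpha=\eta\circ\underline\alpha$.

For sufficiency, let $W(\xi,x)$ be the infimum of $E$ over all chains at $(\xi,x)$. A bound on $E$ bounds $N$ and confines the points to a bounded set. Since $\mathbf X$ is closed and the costs are continuous, the infimum is attained. By Lemma 1(ii), every minimising chain is reduced. Lemma 1(i) gives (9), and hence (4) with $\alpha_h=(\omega\circ\chi)^{-1}$.

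Suppose $W$ is not locally Lipschitz at some $w$. Then there are $w_j,w_j'\to w$ with
$$W(w_j')-W(w_j)>j\|w_j'-w_j\|.$$
Take minimising chains at $w_j$. Their energies are bounded by (9). Along a subsequence they have the same $N$ and converge to a chain of finite energy at $w$, near which $E$ has a Lipschitz constant $K$. Using the same interior points at $w_j'$ gives $W(w_j')\le W(w_j)+K\|w_j'-w_j\|$ for large $j$, a contradiction.

Now fix $w=(\xi,x)$ and any minimising chain at $w$. Define
$$u_w(\xi,x,v)=u_N,\qquad \zeta=\Big(\frac{\partial E}{\partial\xi},\frac{\partial E}{\partial z_N}\Big).\tag{13}$$
With the interior points frozen, $E$ is a $C^1$ upper bound for $W$ near $w$ and equals $W$ at $w$. Thus $\zeta$ is a supergradient.

Moving an interior point $z_i$ forward under the constant input $u_i$ keeps it in $\mathbf X$ and cannot lower the energy. Hence $(\partial E/\partial z_i)f(z_i,u_i)\ge0$ for $0<i<N$. By (12),
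$$\zeta\begin{bmatrix}\phi(\xi,v)\\ f(x,u_N)\end{bmatrix}=\dot E-\sum_{0<i<N}\frac{\partial E}{\partial z_i}f(z_i,u_i)\le-\eta(W)+\gamma(\|v\|).$$

Finally, on $\mathbf T_\sigma$ the single link has energy at most $1$, whereas every other chain has energy at least $2$. This gives the last assertion. ∎

The next result shows that (T) follows from the hypotheses of [6, Theorem 4], and from much weaker ones.

**Proposition 1.** *Let $\Sigma$ be locally incrementally stabilisable and let $l$ solve (7). Then (T) holds with $W_0=V(p(\xi),x)$ in each of the following cases.*

*(i) $\Sigma$ is input affine and (B) holds on some tube, with $u_0=k(x,p(\xi),l(\xi))+u^*\in\mathbf U$.*

*(ii) For some $L>0$, $\|\partial_1V(p(\xi),x)Dp(\xi)\delta(\xi)\|\le L$ on some tube.*

*(iii) $\mathbf V$ is compact.*

*In cases (ii) and (iii), one can take $u_0=k(x,p(\xi),l(\xi))$ and a linear $\gamma_0$.*

*Proof.* By (7) and (3b), on $\mathbf T_\rho$ we have
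$$\nabla W_0\begin{bmatrix}\phi(\xi,v)\\ f(x,k(x,p(\xi),l(\xi)))\end{bmatrix}\le-\alpha(\|e\|)+\partial_1V\,Dp\,\delta\,v.\tag{14}$$
In case (i), adding $u^*$ adds $\partial_2V\,g\,u^*$, and (8b) follows with decay $\alpha-\alpha^*$. In case (ii), it follows with $\gamma_0(r)=Lr$. In case (iii), the tube is compact, so (ii) holds by continuity. ∎

### B. A Well-Posed Interface

The feedback (13) may be discontinuous, and evaluating it requires a minimisation. Keeping the chain in memory avoids both difficulties.

The *chain interface* starts from the chain given by Lemma 1(i). Whenever the chain is not reduced, it splits and merges until it is. Otherwise it integrates (11) for the interior points and applies $u=u_N$ to the plant, whose state is $z_N$.

**Theorem 2.** *Let $\Sigma$ be locally incrementally stabilisable and let (T) hold, with $k$ and $u_0$ regular. Then the chain interface makes $\Sigma$ track $\Sigma'$ along $p$, with finitely many operations on each compact time interval. For some $\beta\in\mathcal{KL}$,*
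$$\|e(t)\|\le\chi\Big(\max\big\{\beta(\nu(\|e(0)\|),t),\ \eta^{-1}(2\gamma(\|v\|_\infty))\big\}\Big),\tag{15}$$
*and*
$$\|e(t)\|\le\rho\max\Big\{1,\ \exp(-\lambda t/2)\,\nu(\|e(0)\|),\ \frac2\lambda\gamma(\|v\|_\infty)\Big\}.\tag{16}$$

*Proof.* By Lemma 1(ii), each round of operations terminates. System (11) is triangular, so regularity and Carathéodory's theorem give local solutions $z_1,\dots,z_N$ in turn. Each is a trajectory of $\Sigma$ and stays in $\mathbf X$. Being reduced is an open condition, so each flow lasts a positive time.

Suppose a flow ends at a time $t_1<T$. Its points lie within $N\rho$ of the compact set $p(\xi([0,t_1]))$, so the points, inputs and velocities are bounded. The chain therefore has a limit at $t_1$, with all costs at most $3M-1$. From this limit the solution continues by flowing or by an operation.

By (12) and Lemma 1(ii), at most $\nu(\|e(0)\|)+t\gamma(\|v\|_\infty)$ operations occur up to time $t$. Solutions therefore extend to $[0,T)$.

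The energy never jumps upwards. During flows, $\dot E\le-\eta(E)/2$ whenever $\eta(E)\ge2\gamma(\|v\|_\infty)$. Let $\beta$ be the flow of $\dot s=-\tilde\eta(s)$, where $\tilde\eta\le\eta/2$ is locally Lipschitz and of class $\mathcal K$. Comparison and Lemma 1(i) give (15). Likewise, $\dot E\le-\lambda E/2$ whenever $E\ge\max\{1,2\gamma(\|v\|_\infty)/\lambda\}$. Thus $E$ is bounded by the maximum in (16), and (16) follows. ∎

*Remark 1.* At most $E/2$ virtual copies are in use. If $2\gamma(\|v\|_\infty)\le\lambda$, they all disappear after a finite time and the interface becomes $u_0$.

*Remark 2.* Equation (7) enters only through (14). Suppose that, in Proposition 1(ii), it holds up to a residual $R(\xi)$ with $|\partial_1V\,R|\le\varepsilon$ on the tube. Then $\varepsilon$ is added to the right side of (14). The same proofs give (15) and (16) with $\gamma(\|v\|_\infty)+9M^2\varepsilon/b$ in place of $\gamma(\|v\|_\infty)$. Numerical solutions of (7) thus carry a global guarantee, with no smallness condition on $\varepsilon$.

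**Corollary 1.** *Let $\Sigma$ be locally incrementally stabilisable with $k$ regular. Let $\mathbf U$ and $\mathbf V$ be compact, with $\mathbf V$ the closure of its interior. Then $\Sigma$ tracks $\Sigma'$ along $p$ if and only if (7) has a solution $l$.*

*Proof.* The set $\Gamma=\{(\xi,u)\in\mathbf V\times\mathbf U:Dp(\xi)\bar\phi(\xi)=f(p(\xi),u)\}$ is compact. If (7) is solvable, the lexicographically least point of each fibre of $\Gamma$ defines a bounded Borel solution $l$. Proposition 1(iii) and Theorem 2 then apply.

Conversely, take $\xi(0)$ in the interior of $\mathbf V$, $x(0)=p(\xi(0))$ and $v=0$. By (6), $x(t)=p(\xi(t))$ on a short interval. Differentiating shows that $(\xi(t),u(t))\in\Gamma$ almost everywhere on it. The projection of $\Gamma$ is closed, so it contains $\xi(0)$, and hence all of $\mathbf V$. ∎

### C. Classical Simulation Functions

We call $k$ *transitive* if
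$$k(z,z',k(z',x,u))=k(z,x,u)\qquad\text{for all }x,z,z',u.$$
Examples are $k=u$ and $k=u+K(z)-K(x)$. More generally, $k=a_z(a_x^{-1}(u))$ is transitive for any family of invertible input transformations $a_x$. This covers plants that an invertible state feedback makes incrementally stable.

**Theorem 3.** *Let $\mathbf X=\mathbb R^n$ and let Assumption 1 hold. Let $\Sigma$ be locally incrementally stabilisable with a continuous transitive $k$, and let a continuous $l$ solve (7). Suppose that $\mathbf V$ is compact or, more generally, that the bound of Proposition 1(ii) holds. Then there is a classical simulation function on $\mathbf V\times\mathbb R^n$, with a linear gain in (5), for the interface*
$$u_w=k(x,p(\xi),l(\xi)).$$

*Proof.* Construct $W$ from $W_0=V(p(\xi),x)$, $u_0=k(x,p(\xi),l(\xi))$ and $\gamma_0(r)=Lr$. By transitivity, $u_N=k(x,p(\xi),l(\xi))$ for every chain. On $Z=\mathbf V\times\mathbb R^n$, the closed loop therefore has the form $\dot w=F(w)+G(w)v$, where $F$ and $G$ are continuous and independent of the chain.

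Put $L_1=9M^2L/b$. Taking $v=0$ and then $\|v\|\to\infty$ in (5) shows that, at points of $Z$, the vector $\zeta$ of every minimising chain satisfies
$$\zeta F\le-\eta(W),\qquad\|\zeta G\|\le L_1.\tag{17}$$

Let $\mathbf V'\supseteq\mathbf V$ be an open set on which $p$ is $C^1$. The definition of $W$, the existence of minimising chains and local Lipschitz continuity use only (3a), so they extend to $\mathbf V'\times\mathbb R^n$. On the open set $\{W<2\}$, minimising chains have one link, so $W$ is $C^1$ there.

At any point of differentiability, $\nabla W$ equals the vector $\zeta$ of every minimising chain. If $w_j'\to w_0$, minimising chains at $w_j'$ have a subsequence converging to a minimising chain at $w_0$, and their vectors $\zeta$ converge too.

It follows from (17) that each $w_0\in Z$ with $W(w_0)\ge2$ is the centre of an open ball $B\subseteq\mathbf V'\times\mathbb R^n$ with the following properties. We have $W>1$ on $B$, the maps $F,G$ are bounded on $Z\cap B$, and
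$$\nabla W(w')F(w)\le-\tfrac34\lambda W(w),\qquad\|\nabla W(w')G(w)\|\le L_1+1\tag{18}$$
for all $w\in Z\cap B$ and almost all $w'\in B$. Let $B'$ be the concentric ball of half the radius. Averaging over $w'$ shows that the gradient at $w\in Z\cap B'$ of any sufficiently fine mollification of $W$ also satisfies (18).

The set $\{W<2\}$ and the balls $B'$ cover an open neighbourhood of $Z$. Take a smooth, locally finite partition of unity $(\pi_j)_{j\ge1}$ with compact supports subordinate to this cover. If $\pi_j$ is assigned to $\{W<2\}$, put $\tilde W_j=W$. Otherwise let $\tilde W_j$ be a mollification as above, so fine that
$$|\tilde W_j-W|\big(1+\|\nabla\pi_j\|(\|F\|+\|G\|)\big)\le2^{-j-2}\min\{1,\lambda\}$$
on $Z\cap\operatorname{supp}\pi_j$. Then $\tilde W=\sum_j\pi_j\tilde W_j$ is $C^1$ on $Z$, and
$$\nabla\tilde W=\sum_j\pi_j\nabla\tilde W_j+\sum_j(\tilde W_j-W)\nabla\pi_j.$$

Near points with $W\le1$, we have $\tilde W=W$. At the other points of $Z$,
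$$|\tilde W-W|\le\tfrac14,\qquad\nabla\tilde W\,F\le-\tfrac12\lambda W,\qquad\|\nabla\tilde W\,G\|\le L_1+2.$$
Thus $W/2\le\tilde W\le2W$ on $Z$, which gives (4), and
$$\nabla\tilde W\,(F+Gv)\le-\tfrac12\eta(\tilde W/2)+(L_1+2)\|v\|.\qquad∎$$

### D. Tracking Without Condition (T)

If only the bound (6) is required, the assumptions can be reduced further. Let $\bar\xi(t)$ denote the solution of $\dot{\bar\xi}=\bar\phi(\bar\xi)$ starting at $\xi$.

**Theorem 4.**

*(a) Let $\mathbf V$ be compact and forward invariant for $\bar\phi$. Then $\Sigma$ tracks $\Sigma'$ along $p$ if and only if there is $\beta\in\mathcal{KL}$ such that, from each $(\xi,x)\in\mathbf V\times\mathbf X$, some open-loop input gives*
$$\|x(t)-p(\bar\xi(t))\|\le\beta(\|x-p(\xi)\|,t),\qquad t\ge0.\tag{19}$$

*(b) Let $\mathbf V$ be arbitrary, and let $\Sigma$ be locally incrementally stabilisable with $k$ regular. Let $l$ be a Borel solution of (7) that is bounded on bounded sets. Suppose that $Dp\,\delta$ is bounded on $\mathbf V$ and that, for some $L_f$,*
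$$(x-z)^\top(f(x,u)-f(z,u))\le L_f\|x-z\|^2\qquad(x,z\in\mathbf X,\ u\in l(\mathbf V)).\tag{20}$$
*Then $\Sigma$ tracks $\Sigma'$ along $p$.*

*Proof.* Necessity in (a) follows by taking $v=0$. For sufficiency in both cases, we describe a control phase and a rule for restarting it. Write $\bar v=\|v\|_\infty$, measure time from the start of the phase, and let $s$ be the value of $\|e\|$ at that moment.

*The phase in (a).* Apply the input in (19). Set $d(t)=L_p\|\xi(t)-\bar\xi(t)\|$, where $L_p$ is a Lipschitz constant of $p$ on $\mathbf V$. Both trajectories stay in $\mathbf V$, so $d\le\bar d:=L_p\operatorname{diam}\mathbf V$. On $\mathbf V$, $\bar\phi$ is Lipschitz and $\delta$ is bounded.

*The phase in (b).* Define $b$ and $\sigma$ from (3). Start a copy $\dot z_0=f(z_0,l(\xi(t)))$ at $p(\xi(0))$, and set $d=\|z_0-p(\xi)\|$. Join $z_0$ to $x$ by one link if $s\le\sigma$. Otherwise use $\lceil qs/\sigma\rceil\le2qs/\sigma$ links of length at most $\sigma$. Let each point follow its predecessor through $k$, without splits or merges.

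By (3), every link keeps $V\le b/2$ and so stays shorter than $\rho$. Solutions exist as in Theorem 2, and $r_i(t)\le\beta_0(r_i(0),t)$ for a fixed $\beta_0\in\mathcal{KL}$. Hence
$$\|x(t)-z_0(t)\|\le\beta(s,t):=2q\max\{1,s/\sigma\}\,\beta_0(\min\{s,\sigma\},t).$$
By (7) and (20), $\dot d\le L_fd+\|Dp\,\delta\|\bar v$ almost everywhere.

*The restart rule.* In both cases, $\|e(t)\|\le\beta(s,t)+d(t)$, $d(0)=0$, and $\dot d\le L'(d+\bar v)$ for a fixed $L'\ge0$. With $C=\exp(L')$, every integer $i\ge0$ therefore satisfies
$$d(i)\le C^i\bar v,\qquad d(t)\le C(d(i)+\bar v)\quad(i\le t\le i+1).\tag{21}$$
Let $\tau(s)$ be the least integer $i\ge1$ with $\beta(s,i)\le s/4$. The function $\tau$ is bounded on compact subsets of $(0,\infty)$, and in case (b) it is constant on $[\sigma,\infty)$.

Restart at the first integer $i\ge1$ at which $i=\tau(s)$ or $d(i)>s/4$. This rule is causal, and restarts are at least one time unit apart. Since $d\le s/4$ at all earlier integer times, (21) gives
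$$\|e(t)\|\le\mu(s)+C\bar v,\qquad\mu(s):=\beta(s,0)+Cs,\tag{22}$$
up to and including the restart time.

*The error bound.* Call $s>0$ *safe* if $C^{\tau(s)}\bar v\le s/4$ or, in case (a), if $s\ge4\bar d$. A phase with safe $s$ ends at time $\tau(s)$ with error at most $s/2$.

By the properties of $\tau$, the supremum of the unsafe values, taken as zero if there are none, is finite. It is nondecreasing in $\bar v$ and tends to zero with $\bar v$. It is therefore at most $\theta(\bar v)$ for some $\theta\in\mathcal K_\infty$. By (22), the errors $s_j$ at successive restarts satisfy
$$s_{j+1}\le\max\{s_j/2,\ a(\bar v)\},\qquad a(\bar v):=\mu(\theta(\bar v))+C\bar v.$$

Let $s_0\le R$ and $0<\varepsilon\le R$. After at most $\lceil\log_2(R/\varepsilon)\rceil$ phases, each no longer than $\sup_{[\varepsilon,R]}\tau$, we have $s_j\le\max\{\varepsilon,a(\bar v)\}$. This inequality then persists.

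Put $\gamma_e(\bar v)=\mu(a(\bar v))+C\bar v$. By (22), the excess $\|e(t)\|-\gamma_e(\bar v)$ never exceeds $\mu(s_0)$. It is at most $\mu(\varepsilon)$ after a time depending only on $R$ and $\varepsilon$. The excess is therefore bounded by a $\mathcal{KL}$ function of $s_0$ and the total elapsed time, which is (6). ∎

## V. Illustrative Examples

### A. The Original Candidate Can Fail

Let $\dot x_1=x_2$, $\dot x_2=u$, $y=x_1$, and $\dot\xi=v$, $\psi=\xi$. Take $\mathbf V=[-1,1]$, $p(\xi)=(\xi,0)$ and $l=0$. With $\Delta=z-x$ and $\varsigma=\Delta_2+\tanh\Delta_1$, choose
$$V=\Delta_1^2+\varsigma^2,\qquad k=u-\Delta_2\operatorname{sech}^2\Delta_1-\Delta_1-\varsigma.$$
Then $\dot V=-2\Delta_1\tanh\Delta_1-2\varsigma^2$. Both $V$ and $-\dot V$ are positive definite and radially unbounded in $\Delta$, so (3) holds globally.

Where $\varsigma=0$, the derivative of $V(p(\xi),x)$ is $-2e_1(\tanh e_1+v)$, whatever the input $u$. For $v=-2$, this tends to $+\infty$ as $e_1\to+\infty$. Thus $V(p(\xi),x)$ is not a simulation function for any interface, and (B) cannot simply be deleted from [6, Theorem 4].

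For this linear plant one could choose a different $V$. Theorems 1 and 2 succeed with the given $V$ and $k$.

### B. Unbounded Operating Sets Need a Uniformity Condition

Let $\Phi(x)=x+A(x)$, where $A$ is smooth, bounded and nondecreasing, with $A(0)=0$ and $A'(j)\ge j^2$ for all integers $j\ge1$. Such an $A$ is the integral of a sum of narrow bumps. Consider
$$\dot x=\frac{u-\Phi(x)}{\Phi'(x)},\quad |u|\le1,\qquad\qquad\dot\xi=-\frac{\Phi(\xi)}{\Phi'(\xi)}+v,$$
with $h,\kappa,p$ the identity, $l=0$ and $\mathbf V=\mathbb R$.

The map $\Phi$ is uniformly continuous and $\Phi'\ge1$. Hence $V=(\Phi(x)-\Phi(z))^2$ and $k=u$ satisfy (3) globally, with $\dot V=-2V$. All hypotheses of [6, Theorem 4] other than (B) hold, and $Dp\,\delta=1$.

The constant inputs $v_j=\Phi(j)/\Phi'(j)$ tend to zero and hold $\xi$ at $j$. Every plant trajectory satisfies $\limsup_{t\to\infty}|x(t)|\le1$, so the asymptotic error is at least $j-1$. No interface achieves (6). Thus neither the bound in Proposition 1(ii) nor condition (20) can be omitted.

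### C. A Pendulum With No Classical Simulation Function

Write a pendulum on the cylinder $\mathbf X=\{x\in\mathbb R^3:x_1^2+x_2^2=1\}$ as
$$\dot x_1=-x_2x_3,\qquad\dot x_2=x_1x_3,\qquad\dot x_3=-x_2+u,\qquad y=x.$$
Here $q=\pi/2$ and $\mathbf U=\mathbb R$. Take $\dot\xi=v$, $\mathbf V=\mathbb R$, $\kappa=p=(\cos\xi,\sin\xi,0)$ and $l=\sin\xi$.

For $x,z\in\mathbf X$, the relative angle $\vartheta$ has $\cos\vartheta=x_1z_1+x_2z_2$ and $\sin\vartheta=x_1z_2-x_2z_1$. Put $\varsigma=z_3-x_3+\sin\vartheta$ and
$$V=2(1-\cos\vartheta)+\varsigma^2,\qquad k=u+z_2-x_2-(z_3-x_3)\cos\vartheta-\sin\vartheta-\varsigma.$$
Then $\tfrac13\|x-z\|^2\le V\le3\|x-z\|^2$ and $\dot V=-2\sin^2\vartheta-2\varsigma^2$. For $\|x-z\|\le1$ we have $\cos\vartheta\ge\tfrac12$, so $\dot V\le-\tfrac32V$. Definition 1 holds with $\rho=1$.

For $W_0=V(p(\xi),x)$ we have $|\partial W_0/\partial\xi|\le2\sqrt{2W_0}$, and $W_0\le3$ on $\mathbf T_1$. By (14) and Young's inequality,
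$$\dot W_0\le-\tfrac34W_0+\min\{3v^2,5|v|\}\qquad\text{on }\mathbf T_1.$$
Thus (T) holds with $\alpha(r)=r^2/4$. The function $\eta$ is linear, $\chi(s)=\max\{\sqrt s,s\}$, and both $\nu(r)$ and $\gamma(r)$ are at most a constant times $\min\{r^2,r\}$. Taking $\beta(s,t)=s\exp(-\lambda t/2)$ in (15) gives, for a constant $K$,
$$\|y(t)-\psi(t)\|\le K\big(\exp(-\lambda t/4)\|e(0)\|+\|v\|_\infty\big)$$
for all initial states and all bounded $v$.

No classical simulation function exists on $\mathbf V\times\mathbf X$. Suppose $W$ were one, and fix $\xi$ and $v=0$. By (4), $W(\xi,\cdot)$ is proper, and its small sublevel sets lie in a small disc around $p(\xi)$. By (5), it has no critical point on $\mathbf X$ at which it is positive. A descending pseudo-gradient flow would then deform the circle $\{x_3=0\}$ into that disc, although this circle is not contractible in $\mathbf X$.

The same argument excludes any $V$ satisfying (3) for all pairs in $\mathbf X$. Hence [6, Theorem 4] does not apply to this system for any choice of $V$ and $k$.

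## VI. Conclusion

For locally incrementally stabilisable systems satisfying Assumption 1, condition (T) on an arbitrarily thin tube yields a global, locally Lipschitz simulation function (Theorem 1). On compact operating sets, the invariance equation implies (T), so the growth and Lipschitz conditions of [6] are unnecessary (Proposition 1). Regular feedbacks give a well-posed interface (Theorem 2), and the transitive case of Theorem 3 gives a classical simulation function. On compact invariant sets, tracking is characterised exactly by an open-loop property of the unforced problem (Theorem 4).

We have not optimised the constants. We also leave open whether the hypotheses of [6, Theorem 4], with (B) replaced by compactness of $\mathbf V$, always give a classical simulation function when $k$ is not transitive.
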